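# SAFE META-REINFORCEMENT LEARNING VIA LOCALLY DECODABLE CODES: TASK COMPLEXITY AND SHARP SAFETY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anytime-safe meta-reinforcement learning needs a meta-policy that is already safe on an unseen task. We ask how many training tasks this requires when all tasks visit the same $S$ states at comparable frequencies. We prove that the question is equivalent to determining the dimension of $q$-query locally decodable codes of length $\Theta(S)$. Here $q$ is the least integer with $\gamma^q<\delta$, for discount factor $\gamma$ and allowable violation $\delta$. Two sharp thresholds follow. The worst-case number of tasks is (i) bounded for $\delta>\gamma$, (ii) $\Theta(\log S)$ for $\gamma^2<\delta<\gamma$, and (iii) above every power of $\log S$, yet sublinear, for $\delta<\gamma^2$. For long horizons it reaches $S^{1-o(1)}$. Bounding transition probabilities instead of visitation frequencies removes the dependence on $S$.

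## 1 INTRODUCTION

Safe reinforcement learning (RL) is usually modeled by a constrained Markov decision process (CMDP) (Altman, 1999). Safe meta-RL uses a collection of CMDPs to learn an initial policy, the meta-policy, which is then adapted to new tasks (Khattar et al., 2023; Cho & Sun, 2024).

The paper that prompted this work (Anonymous, n.d.), called *the source* below, requires every policy deployed on a new task to be safe. The first such policy is the meta-policy itself. Its meta-training problem therefore has a constraint for every task, and its guarantees concern an exact solution of that problem. Its algorithm, however, sees only finitely many sampled tasks. How many are needed before safety carries over to unseen ones?

Counting parameters gives about $S$ tasks, but the source's assumptions suggest a much smaller number. Its Assumption 1 provides a common safe policy, and its Assumption 2 makes all tasks visit a common set of states. If every task exercises the policy at every state, one might expect a few tasks to suffice.

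**Table 1: Number of training tasks as $S\to\infty$.** Other parameters are fixed unless shown, and $H=1/(1-\gamma)$.

| Condition | Range | Number of tasks |
|---|---|---|
| Visits bounded below only | $\delta<3/16$ | $\Theta(S)$ |
| Visits bounded above | $\delta>\gamma$ | $O(1)$ |
| | $\gamma^2<\delta<\gamma$ | $\Theta(\log S)$ |
| | $\gamma^q<\delta<\gamma^{q-1}$, $q\ge3$ | between $(\log S)^{\omega(1)}$ and $\tilde O(S^{1-2/q})$ |
| | $\delta=1/4$, $(\log S)^{\omega(1)}\le H\le S^{o(1)}$ | $S^{1\pm o(1)}$ |
| Transitions bounded above | any $\gamma,\delta$ | $\tilde O(H^2/\delta^2)$, independent of $S$ |

**Main contribution.** We show that this expectation is false and identify the quantity that governs the answer. Think of a policy as a word with one symbol per state. A task reads a few symbols along a trajectory and charges a cost that depends on what it read. Tasks may share their states while reading different *tuples* of states, as the decoders of a locally decodable code (LDC) do.

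(i) **Safety guarantee.** A policy that is safe on the training tasks, with bounded visitation there, generalizes once the number of tasks exceeds a multiple of the largest dimension of an LDC. This is sublinear in $S$ for every fixed $\gamma$ and $\delta$.

(ii) **Lower bound.** Every LDC yields tasks that are hard for all meta-training algorithms and satisfy both assumptions of the source.

(iii) **Equivalence.** Both reductions preserve the number of queries. They give the thresholds in Table 1. They also show that the number of tasks can be $S^{\Omega(1)}$ at fixed parameters if and only if constant-query LDCs of polynomial length exist.

**Related works.** Appendix A discusses earlier work and credits the techniques used.

## 2 PROBLEM STATEMENT

**CMDP.** Tasks share $S$ states, $A\ge2$ actions and a discount factor $\gamma\in(0,1)$. Task $\tau$ has an initial distribution $\rho_\tau$, transitions $P_\tau$, a cost $c_\tau(s,a,s')\in[0,1]$ and a threshold $d_\tau\in[0,1]$. Rewards are arbitrary and play no role.

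**Policy.** For a stationary stochastic policy $\pi$, the normalized cost and the visitation distribution are
$$J_\tau(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t c_\tau(s_t,a_t,s_{t+1}),\qquad \nu_\tau^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s).$$
Fix $\delta\in(0,1)$ and $C\ge1$. On task $\tau$, we call $\pi$

- *safe* if $J_\tau(\pi)\le d_\tau$;
- *$\delta$-safe* if $J_\tau(\pi)\le d_\tau+\delta$;
- *$C$-spread* if $\nu_\tau^\pi(s)\le C/S$ for all $s$.

**Task complexity.** Tasks are drawn from a distribution $\mathbb P$, taken countably supported to avoid measurability remarks. Define
$$\mathrm{Viol}(\pi)=\mathbb P\{\tau:\pi\text{ is not }\delta\text{-safe on }\tau\}.$$

**Assumption A.** *Some softmax policy is safe and $C$-spread on every task in the support of $\mathbb P$.*

A meta-training algorithm receives complete descriptions of $N$ independent tasks and returns a policy $\hat\pi$. Let $N^*=N^*(S;A,C,\gamma,\delta,\epsilon)$ be the least $N$ for which some algorithm achieves $\mathbb E\,\mathrm{Viol}(\hat\pi)\le\epsilon$ for every $\mathbb P$ satisfying Assumption A. After shifting thresholds, $\delta$ can equally be read as the safety margin of the common policy, with zero violation required of $\hat\pi$.

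**Baseline.** Changing each $\pi(\cdot|s)$ by $(1-\gamma)\delta$ in total variation changes $J_\tau$ by at most $\delta$. A union bound over a net of policies therefore gives $N^*=\tilde O(SA/\epsilon)$, without using spread.

Assumption 2 of the source bounds visitation from below, and this alone cannot improve the baseline. Let all states be absorbing and $A=2$. Task $(i,z)$ starts at state $i$ with probability $1/2$ and at a uniform state otherwise. Its cost is $\mathbf 1\{s=i,a\ne z\}$ and its threshold is $1/16$.

Every state has visitation at least $1/(2S)$. Any choice of one $z$ for each $i$ has a common safe softmax policy. But $J_{i,0}+J_{i,1}\ge1/2$, so no policy is $\delta$-safe on both tasks when $\delta<3/16$. Step 4 of Appendix B.3 then gives a lower bound of $\Omega(S/\epsilon)$ tasks for $\epsilon\le1/8$. Assumption A rules out this concentration of each task on its own state.

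## 3 CODING FRAMEWORK

### 3.1 Smooth codes

A *$(q,\lambda,\theta)$-smooth code* of dimension $k$ and length $n$ maps each $b\in\{0,1\}^k$ to a word $x^b\in\{0,1\}^n$. For each $i\in[k]$ it has a randomized decoder that

- reads at most $q$ positions, nonadaptively;
- reads any given position with probability at most $\lambda/n$;
- outputs $b_i$ with probability at least $1/2+\theta$ on $x^b$, for every $b$.

Let $K_q(n;\lambda,\theta)$ be the largest dimension of such a code of length at most $n$. Up to constants in the other parameters, smooth codes are the same as binary $q$-query LDCs (Katz & Trevisan, 2000). For fixed $q$, $\lambda$ and $\theta>0$, it is known that
$$K_1=O(1),\qquad K_2=O(\log n),\qquad K_q\le n^{1-2/q}(\log n)^{O(1)}\quad(q\ge3).\tag{1}$$
The case $q=1$ is due to Katz & Trevisan (2000), and even $q$ to Kerenidis & de Wolf (2004). The case $q=3$ is due to Alrabiah et al. (2023), and larger odd $q$ to Basu et al. (2025) and Janzer & Manohar (2025).

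### 3.2 Permutation codes

To run a decoder inside a CMDP, we need its random seed to be recoverable from the position being read.

A *permutation code* with $q$ queries, memory $W$ and success probability $\beta$ maps messages $b\in B^k$ to words $x^b\in\Sigma^n$, where $B\subseteq[W]$. For each $i\in[k]$ it has permutations $\sigma_{i,1},\dots,\sigma_{i,q}$ of $[n]$. For each $i$ and each seed $u\in[n]$ it has an automaton with memory set $[W]$, whose updates may be randomized and depend on time. The automaton starts at a fixed $m_0$ and reads $x^b(\sigma_{i,1}u),\dots,x^b(\sigma_{i,q}u)$. For all $b$ and $i$, and uniform $u$, its final memory must equal $b_i$ with probability at least $\beta$.

**Lemma 1.** *A $(q,\lambda,\theta)$-smooth code of length $n$ gives a permutation code of the same dimension with $|\Sigma|=|B|=2$, $q$ queries, memory $2^q$, length $Dn$ and success probability $1/2+\theta'$. The constants $D$ and $\theta'>0$ depend only on $q,\lambda,\theta$.*

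Appendix B.1 gives the proof.

## 4 ALGORITHM

Given training tasks $\tau_1,\dots,\tau_N$, return any policy satisfying
$$J_{\tau_j}(\pi)\le d_{\tau_j},\qquad \max_s\nu_{\tau_j}^\pi(s)\le C/S,\qquad j=1,\dots,N.\tag{2}$$
Assumption A makes (2) feasible. Our guarantee holds for all feasible policies simultaneously. One may therefore select among them by any criterion, including the meta-objective of the source.

## 5 THEORETICAL RESULTS

### 5.1 Safety guarantee on unseen tasks

A solution of (2) need not be spread on a new task, so its cost there may depend heavily on a single state. The next lemma replaces the cost by a surrogate that has no such dependence.

**Lemma 2.** *Let $\delta>\gamma^q$, $\kappa=(\delta-\gamma^q)/2$ and $L=qC/((1-\gamma)\gamma^{q-1}\kappa)$. Every task has a function $F_\tau(\pi)\in[0,1]$ with the following properties.*

*(a) $J_\tau(\pi)\le F_\tau(\pi)+\gamma^q$ for every $\pi$.*

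*(b) $F_\tau(\pi)\le J_\tau(\pi)+\kappa$ whenever $\pi$ is $C$-spread on $\tau$.*

*(c) $F_\tau(\pi)=\mathbb E[w\prod_{t<\ell}\pi(a_t|s_t)]$ for a random tuple $(w,\ell,(s_t,a_t)_{t<\ell})$ whose law does not depend on $\pi$. Here $0\le w\le A^q$ and $\ell\le q$, and each state occurs in the tuple at most $L/S$ times in expectation.*

**Theorem 1.** *Let $\delta>\gamma^q$. There are $M,\lambda,\theta>0$ depending only on $q,A,C,\gamma,\delta$, and an absolute constant $c_0$, such that the following holds for every $\mathbb P$ and all $\epsilon,\zeta\in(0,1)$. If*
$$N\ge\frac{c_0}{\epsilon}\left(K_q(MS;\lambda,\theta)\,\log^2\frac{4}{\epsilon(\delta-\gamma^q)}+\log\frac2\zeta\right),\tag{3}$$
*then, with probability at least $1-\zeta$, every solution of (2) has $\mathrm{Viol}(\pi)\le\epsilon$.*

Both results are proved in Appendix B.2. Replacing $\epsilon$ and $\zeta$ by $\epsilon/2$ bounds $N^*$. With $p$ constraints, apply the theorem to each one with $\epsilon/p$ and $\zeta/p$.

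### 5.2 Lower bound for meta-policy training

**Theorem 2.** *Take a permutation code of length $n$ and dimension $k\ge2$ such that*
$$\mu:=\tfrac14\big(\gamma^{q-1}(\beta-1/|B|)-\delta\big)>0.$$
*If $S\ge2qWn$, $A\ge|\Sigma|$, $C\ge4W(1+q(1-\gamma))$ and $\epsilon\le1/(4|B|)$, then*
$$N^*\ge\frac{k-1}{8|B|\epsilon}.$$
*The hard tasks satisfy $(1-\gamma)\mu/S\le\nu_\tau^\pi(s)\le C/S$ for every policy and every state.*

Appendix B.3 gives the proof. At fixed parameters, the hard tasks satisfy Assumption 2 of the source on the whole state space, with the best possible order $\eta=\Theta(1/S)$. The violation occurs in the first test episode, so no adaptation rule can prevent it.

### 5.3 Sharp thresholds and equivalence

**Corollary 1.** *Fix $\gamma,\delta$ with $\gamma^q<\delta<\gamma^{q-1}$. For all sufficiently large fixed $A,C$ and sufficiently small fixed $\epsilon$, the following hold as $S\to\infty$.*

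**Case 1** ($q=1$). $N^*=O(1)$.

**Case 2** ($q=2$). $N^*=\Theta(\log S)$.

**Case 3** ($q\ge3$). $\exp\Big(\Omega\big(\frac{(\log\log S)^2}{\log\log\log S}\big)\Big)\le N^*\le S^{1-2/q}(\log S)^{O(1)}$.

*The upper bounds hold for all fixed $A,C,\epsilon$.*

Determining the worst-case exponent in Case 3 is exactly the corresponding problem for codes.

**Corollary 2.** *For every $q\ge1$ and $\alpha\ge0$, the following are equivalent.*

*(i) $N^*=O(S^\alpha)$ for all fixed $A,C,\gamma,\delta,\epsilon$ with $\delta>\gamma^q$.*

*(ii) $K_q(n;\lambda,\theta)=O(n^\alpha)$ for all fixed $\lambda,\theta>0$.*

*Moreover, some fixed parameters give $N^*\ge S^{\Omega(1)}$ for infinitely many $S$ if and only if there is an infinite family of binary LDCs with polynomial length and constant query number, noise tolerance and advantage.*

For long horizons, the baseline is nearly tight even with two actions.

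**Corollary 3.** *Let $A=2$, $C=10$, $\delta=1/4$ and $\epsilon=1/8$. Let $H=1/(1-\gamma)$ grow with $S$ so that $\log H/\log\log S\to\infty$ and $\log H/\log S\to0$. Then $N^*\ge S^{1-o(1)}$.*

The corollaries are proved in Appendix B.4.

### 5.4 Safety guarantee under spread transitions

**Proposition 1.** *Suppose $\rho_\tau(s')\le C/S$ and $P_\tau(s'|s,a)\le C/S$ for all $\tau,s,a,s'$. Let $m\ge2$ satisfy*
$$4(m+1)\exp\Big(-\frac{(m-1)(1-\gamma)^2\delta^2}{8C^2}\Big)\le\frac1{4N}.\tag{4}$$
*With probability at least $1-4A^me^{-\epsilon N/2}$, every policy that is safe on the training tasks has $\mathrm{Viol}(\pi)\le\epsilon$. Hence $\tilde O\big(C^2\log A/((1-\gamma)^2\delta^2\epsilon)\big)$ tasks suffice, independently of $S$.*

Appendix B.5 gives the proof. At the parameters of Corollary 3, spread transitions need only $S^{o(1)}$ tasks, whereas spread visitation can need $S^{1-o(1)}$.

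## 6 CONCLUSION

Shared states do not make safety transfer cheaply between tasks. The number of training tasks is governed by locally decodable codes, with one query for each time step that matters at accuracy $\delta$. Bounding the transition probabilities restores a guarantee independent of the state space.

## REFERENCES

O. Alrabiah, V. Guruswami, P. Kothari, and P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. *STOC*, 2023.

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

Anonymous. Safe meta-reinforcement learning via dual-method-based policy adaptation: Near-optimality and anytime safety guarantee. Manuscript, n.d.

A. Basu, J.-T. Hsieh, P. Kothari, and A. Lin. Improved lower bounds for all odd-query locally decodable codes. *FOCS*, 2025.

J. Briët, Z. Dvir, and S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017.

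G. Calafiore and M. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 2006.

M. Cho and C. Sun. Constrained meta-reinforcement learning for adaptable safety guarantee with differentiable convex programming. *AAAI*, 2024.

K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, 2012.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

O. Janzer and P. Manohar. A $k^{q/(q-2)}$ lower bound for odd query locally decodable codes from bipartite Kikuchi graphs. *FOCS*, 2025.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

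I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *Journal of Computer and System Sciences*, 2004.

V. Khattar et al. A CMDP-within-online framework for meta-safe reinforcement learning. *ICLR*, 2023.

K. Kim et al. Learning shared safety constraints from multi-task demonstrations. *NeurIPS*, 2023.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.

Z. Rimon, A. Tamar, and G. Adler. Meta reinforcement learning with finite training tasks: A density estimation approach. *NeurIPS*, 2022.

M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 2006.

J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.

J. Shawe-Taylor, P. Bartlett, R. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 1998.

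T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

## APPENDIX

## A RELATED WORKS

**Generalization across tasks.** For convex programs, the scenario approach needs a number of sampled constraints proportional to the number of decision variables (Calafiore & Campi, 2006). Rimon et al. (2022) bound the number of meta-training tasks through the dimension of the task parameter. Kim et al. (2023) use the size of a class of constraints. Theorem 1 needs neither convexity nor a low-dimensional task family, and its bound is below the number of policy parameters.

**Codes and uniform convergence.** The closest mathematical precedent is Briët et al. (2017). They relate LDCs, in both directions, to distributions over smooth functions on the cube whose sample means converge slowly in the supremum norm. Lemma 3 below follows their idea of turning a failure of uniform convergence into a code. We add the reductions to and from CMDPs, a guarantee that needs spread only for the returned policy on the training tasks, and the thresholds in $\delta$. We prove no new bound on codes.

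**Coverage.** Offline RL has a similar distinction between bounds on visitation and bounds on transitions (Xie & Jiang, 2021; Foster et al., 2022). That work concerns samples within one task, while here each training task is fully known.

**Techniques.** Discarding heavy positions and passing to disjoint queries go back to Katz & Trevisan (2000). The double-sample argument follows Shawe-Taylor et al. (1998), and the distribution in the lower bound follows Ehrenfeucht et al. (1989). Proposition 1 combines the random Bellman operator of Rust (1997) with a PAC-Bayes margin argument (Langford & Shawe-Taylor, 2002).

## B ANALYSIS AND PROOF

### B.1 Proof of Lemma 1

Add ignored uniform queries so that each decoder makes exactly $q$ queries. Each query slot then hits a given position with probability at most $(\lambda+1)/n$. The encoding is injective, so $k\le n$. Put
$$r=\lceil16/\theta^2\rceil,\qquad D=\lceil8qr(\lambda+1)/\theta\rceil.$$

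Fix $i$ and draw $rn$ independent settings of the decoder's coins, called *runs*. By Hoeffding's inequality, except with probability $2^ke^{-2n}<1/2$, every message is decoded correctly by at least a $1/2+3\theta/4$ fraction of the runs.

Call a run *crowded* if, in some slot, at least $D$ other runs read the same position in that slot. By Markov's inequality, a run is crowded with probability at most $qr(\lambda+1)/D\le\theta/8$. With probability at least $1/2$, at most $\theta rn/4$ runs are crowded.

Fix a draw with both properties and discard the crowded runs. For every message, the remaining correct runs outnumber the remaining incorrect ones by at least $(3\theta/2-\theta/4)rn\ge\theta rn$.

Replace each position by $D$ copies. Within each slot, give the remaining runs distinct copies of their positions. Index these runs by distinct seeds in $[Dn]$, and extend the resulting $q$ injections to permutations of $[Dn]$. Unused seeds output a fair coin. The success probability is at least $1/2+\theta r/(2D)$, and memory $2^q$ suffices to store the bits read. ∎

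### B.2 Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $h(s)$ be the expected number of visits to $s$ at times $0,\dots,q-1$ under the uniform policy. The set $T=\{s:h(s)>L/S\}$ has at most $qS/L$ elements. Let $\ell$ be the smaller of $q$ and the first time the trajectory is in $T$. Define
$$Y=\begin{cases}1,&\ell<q,\\ (1-\gamma)\sum_{t<q}\gamma^tc_\tau(s_t,a_t,s_{t+1}),&\ell=q,\end{cases}\qquad F_\tau(\pi)=\mathbb E^\pi Y.$$

(a) $Y$ is at least the normalized cost of the first $q$ steps, and later steps contribute at most $\gamma^q$.

(b) If $\pi$ is $C$-spread, then
$$F_\tau(\pi)-J_\tau(\pi)\le\sum_{t<q}\Pr(s_t\in T)\le\frac{\nu_\tau^\pi(T)}{(1-\gamma)\gamma^{q-1}}\le\frac{qC}{L(1-\gamma)\gamma^{q-1}}=\kappa.$$

(c) $Y$ is a function of the stopped path $(s_0,a_0,\dots,s_\ell)$. The likelihood ratio of this path under $\pi$, relative to the uniform policy, is $A^\ell\prod_{t<\ell}\pi(a_t|s_t)$. Draw the path under the uniform policy and set $w=A^\ell Y$. The states $s_t$ with $t<\ell$ lie outside $T$, which gives the bound on occurrences. ∎

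A function class *$\xi$-shatters* points $\tau_1,\dots,\tau_k$ if there are levels $r_i$ with the following property. For every $b\in\{0,1\}^k$, some $f$ in the class satisfies $f(\tau_i)\ge r_i+\xi$ when $b_i=1$ and $f(\tau_i)\le r_i-\xi$ when $b_i=0$.

**Lemma 3.** *If the functions $\tau\mapsto F_\tau(\pi)$ $\xi$-shatter $k$ tasks, there is a $(q,AL,\xi/(4A^q))$-smooth code of dimension $k$ and length $SAM_0$, where $M_0=\lceil2qA^q/\xi\rceil$.*

*Proof.* Let $\pi_b$ realize the pattern $b$. The word $x^b$ has a block of $M_0$ bits for each $(s,a)$, of which $\lfloor M_0\pi_b(a|s)\rfloor$ equal one.

Decoder $i$ samples the tuple of Lemma 2(c) for $\tau_i$. For each $t<\ell$, it reads an independent uniform position in block $(s_t,a_t)$. Let $X\in[0,A^q]$ be $w$ times the product of these bits. Then
$$|\mathbb EX-F_{\tau_i}(\pi_b)|\le qA^q/M_0\le\xi/2.$$
The decoder outputs $1$ with probability $1/2+(X-r_i)/(2A^q)$, which lies in $[0,1]$ because $r_i\in[0,1]$. It is correct with probability at least $1/2+\xi/(4A^q)$. Each position is read with probability at most $L/(SM_0)=AL/(SAM_0)$. ∎

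We use the following consequence of Rudelson & Vershynin (2006, Theorem 4.4), in which $c_1,c_2>0$ are absolute constants.

**Lemma 4.** *Let $\mathcal F\subseteq[-1,1]^m$, $0<a<1/2$ and $1\le v\le m$. If $\mathcal F$ does not $c_2a$-shatter more than $v$ coordinates, it has an $a$-net in the supremum norm of size at most $\exp\big(c_1v\log^2(2m/(va))\big)$.*

*Proof of Theorem 1.* Let $f_\pi(\tau)=F_\tau(\pi)-d_\tau\in[-1,1]$. Subtracting $d_\tau$ does not affect shattering. Apply Lemma 3 with $\xi=c_2\kappa/2$, and set $M=AM_0$, $\lambda=AL$ and $\theta=\xi/(4A^q)$. The class $\{f_\pi\}$ then $\xi$-shatters at most $v=K_q(MS;\lambda,\theta)\ge1$ tasks.

By Lemma 2, a solution of (2) has $f_\pi\le\kappa$ on all training tasks. It has $f_\pi>2\kappa$ on every task where it is not $\delta$-safe.

Suppose some solution has $\mathrm{Viol}(\pi)>\epsilon$, and draw $N$ further tasks. Since $N\epsilon\ge8$ for large $c_0$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $\epsilon N/2$ of them have $f_\pi>2\kappa$.

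Condition on the $2N$ tasks up to their order, and take a $\kappa/2$-net of the class on them. In the event just described, some net element exceeds $3\kappa/2$ on at least $\epsilon N/2$ tasks, and all tasks where it does so lie in the second half. For a fixed net element and a random order, this has probability at most $2^{-\epsilon N/2}$. By Lemma 4, the failure probability is at most
$$2\exp\Big(c_1v\log^2\frac{8N}{v\kappa}\Big)\,2^{-\epsilon N/2}.$$
Under (3), this is at most $\zeta$ for a sufficiently large absolute $c_0$. ∎

### B.3 Proof of Theorem 2

**Step 1: the tasks.** By concatenating copies of the codeword, with the permutations acting on each copy, we may assume $2qWn\le S\le4qWn$. Use states $(t,j,m)\in[2q]\times[n]\times[W]$, recording a layer, a position and a memory. All other states are absorbing and have zero cost. Interpret actions as symbols through a fixed surjection onto $\Sigma$.

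For $i\in[k]$ and $z\in B$, define task $(i,z)$ as follows.

- With probability $1-\mu$ it makes a *regular start* at $(1,j,m_0)$, with $j$ uniform. Otherwise it starts at a uniform state.
- At $(t,j,m)$ with $t\le q$, put $u=\sigma_{i,t}^{-1}(j)$. Feed the action to step $t$ of automaton $(i,u)$, obtaining $m'$. Move to $(t+1,\sigma_{i,t+1}u,m')$, where $\sigma_{i,q+1}$ is the identity.
- For $t>q$, the pair $(j,m)$ stays fixed and $t$ cycles through $q+1,\dots,2q$.
- A transition costs $1$ if its destination has $t>q$ and $m\ne z$, and costs $0$ otherwise.
- The threshold is $d=\gamma^{q-1}(1-\beta)+2\mu\le1$.

The dynamics do not depend on $z$.

**Step 2: visitation.** The initial distribution gives $\nu_\tau^\pi(s)\ge(1-\gamma)\mu/S$. The additional absorbing states have visitation $\mu/S$.

Given the starting layer, the sequence of layers is deterministic, and visits to the same layer are at least $q$ steps apart. The position is uniform at every time, because it evolves by permutations that do not depend on the actions. Hence, for every policy,
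$$\nu_\tau^\pi(t,j,m)\le\frac{1-\gamma}{n(1-\gamma^q)}\le\frac{1+q(1-\gamma)}{qn}\le\frac CS.$$
The middle inequality uses $\gamma^q\le e^{-y}$ and $y/(1-e^{-y})\le1+y$, with $y=q(1-\gamma)$.

**Step 3: safety.** Let $p_{i,z}(\pi)$ be the probability that, from a regular start, the memory on entering layer $q+1$ is $z$. Then
$$\sum_{z\in B}p_{i,z}(\pi)\le1,\qquad\big|J_{i,z}(\pi)-\gamma^{q-1}(1-p_{i,z}(\pi))\big|\le\mu.$$
For $b\in B^k$, the policy that plays $x^b(j)$ at $(t,j,m)$ has cost at most $d-\mu$ on every task $(i,b_i)$. By continuity, a nearby softmax policy is safe on all $k$ of them. With Step 2, this verifies Assumption A for any distribution on these tasks.

Conversely, if $\pi$ is $\delta$-safe on $(i,z)$, then
$$p_{i,z}(\pi)\ge\beta-\frac{3\mu+\delta}{\gamma^{q-1}}>\frac1{|B|}.$$
Thus, for each $i$, every policy fails to be $\delta$-safe for at least one $z$.

**Step 4: unseen tasks.** Draw $b$ uniformly from $B^k$. Let $\mathbb P_b$ put mass $1-4|B|\epsilon$ on $(1,b_1)$ and mass $4|B|\epsilon/(k-1)$ on each $(i,b_i)$ with $i\ge2$.

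If $N\le(k-1)/(8|B|\epsilon)$, each index $i\ge2$ is absent from the sample with probability at least $1/2$. On that event, $b_i$ is uniform and independent of $\hat\pi$, so $\hat\pi$ fails on $(i,b_i)$ with probability at least $1/|B|$. Averaging over $b$ gives
$$\mathbb E\,\mathrm{Viol}(\hat\pi)\ge4|B|\epsilon\cdot\frac12\cdot\frac1{|B|}=2\epsilon.$$
Some $\mathbb P_b$ therefore defeats the algorithm. ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 1.* The upper bounds follow from Theorem 1 and (1).

If $\delta<\gamma$, choose $r$ with $\gamma(1-2^{-r})>\delta$. Take $\Sigma=B=\mathbb F_2^r$ and the Hadamard code $x^b(u)=\sum_iu_ib_i$ for $u\in\mathbb F_2^k$. Since $x^b(u)+x^b(u+e_i)=b_i$, this is a two-query permutation code with $\beta=1$, $W=2^r$ and $n=2^k$. Theorem 2 gives $N^*=\Omega(\log S)$.

If $\delta<\gamma^2$, use the construction of Efremenko (2012). For every $k$, it gives a linear code over $\mathbb F_{512}$ of dimension $k$ and length $\exp\exp O(\sqrt{\log k\log\log k})$, with positions indexed by a group $\mathbb Z_{511}^h$. For each $i$ there are shifts $v_{i,1},v_{i,2},v_{i,3}$ such that, for every $u$, the symbol $b_i$ is a linear combination of the three symbols $x^b(u+v_{i,t})$. The coefficients depend only on $i$ and $u$.

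Interleave $r$ codewords, where $\gamma^2(1-512^{-r})>\delta$, and keep the running sum as memory. This gives a three-query permutation code with $\beta=1$ and $W=|B|=|\Sigma|=512^r$. Apply Theorem 2 and invert the length bound. ∎

*Proof of Corollary 2.* At fixed parameters with $\delta>\gamma^q$, Theorem 1 gives
$$N^*(S)=O\big(K_q(MS;\lambda,\theta)\big).\tag{5}$$

Conversely, fix $q,\lambda,\theta$ and take $D,\theta'$ from Lemma 1. Set $\gamma=\theta'/2$ and $\delta=\frac34\theta'\gamma^{q-1}$, so that $\gamma^q<\delta<\theta'\gamma^{q-1}$. Take $A=2$, $C=2^{q+2}(1+q)$ and $\epsilon=1/8$. Lemma 1 and Theorem 2 give
$$K_q(n;\lambda,\theta)\le1+2N^*(2^{q+1}qDn).\tag{6}$$
Both assertions follow from (5) and (6), since every fixed pair $\gamma,\delta$ has $\delta>\gamma^q$ for some $q$. ∎

*Proof of Corollary 3.* We use a Reed–Muller code. Let $Q$ be the power of two in $(H/8,H/4]$, and let $h$ be the largest integer with $4Q^{h+1}\le S$. Polynomials on $\mathbb F_Q^h$ of total degree at most $Q-2$ form a space of functions of dimension $k=\binom{h+Q-2}{h}$. Their values can therefore be prescribed freely at some $k$ points $y_1,\dots,y_k$.

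For $b\in\mathbb F_2^k$, choose such a polynomial $P_b$ with $\operatorname{Tr}P_b(y_i)=b_i$, where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. Put $x^b=\operatorname{Tr}P_b$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$, so
$$b_i=\sum_{a\in\mathbb F_Q\setminus\{0\}}x^b(y_i+au)\qquad\text{for every }u\in\mathbb F_Q^h.$$
Each map $u\mapsto y_i+au$ is a permutation. Keeping the running parity gives a permutation code with $q=Q-1$, $W=|B|=|\Sigma|=2$, $\beta=1$ and $n=Q^h$.

We have $q(1-\gamma)\le1/4$ and hence $\gamma^{q-1}\ge3/4$. Thus $\mu\ge1/32$, and Theorem 2 applies with $C=10$, giving $N^*\ge(k-1)/2$. Finally, the assumptions on $H$ imply $h\to\infty$, $\log h/\log Q\to0$ and $Q^h\ge S/(4Q^2)=S^{1-o(1)}$. Hence $k\ge(Q/h)^h=S^{1-o(1)}$. ∎

### B.5 Proof of Proposition 1

A *mesh* is a list $Z=((x_j,a_j))_{j\le m}$ of state-action pairs. For a task $\tau$, form a Markov chain on $[m]$. Its initial weights are proportional to $\rho_\tau(x_l)$, and its transition weights from $j$ to $l\ne j$ are proportional to $P_\tau(x_l|x_j,a_j)$. Use uniform weights if all of them vanish. Its cost at $j$ is the expected one-step cost of $(x_j,a_j)$. Let $\hat J_\tau(Z)$ be its normalized discounted cost.

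**Accuracy.** Let $\mathcal D_\pi$ draw the pairs independently, with $x_j$ uniform and $a_j\sim\pi(\cdot|x_j)$. We claim that, for fixed $\pi$ and $\tau$,
$$\mathcal D_\pi\{|\hat J_\tau(Z)-J_\tau(\pi)|>\delta/2\}\le\frac1{4N}.\tag{7}$$

Let $Q_\tau^\pi\in[0,1]$ be the normalized action-value function of the cost, and put $\xi=(1-\gamma)\delta/4$. Given $(x_j,a_j)$, the weights $w_l=SP_\tau(x_l|x_j,a_j)$ for $l\ne j$ are independent, lie in $[0,C]$ and have mean $1$. The variables $w_lQ_\tau^\pi(x_l,a_l)$ are also independent and lie in $[0,C]$, and their mean is the true expected next value. The same holds for the initial distribution.

By Hoeffding's inequality and (4), all $2(m+1)$ averages are within $\xi$ of their means, except with probability $1/(4N)$. On this event, each self-normalized average lies in $[0,1]$ and so differs by at most $\xi$ from the unnormalized one. Its error is therefore at most $2\xi$.

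The largest difference $e$ between the chain's value at $j$ and $Q_\tau^\pi(x_j,a_j)$ then satisfies $e\le\gamma(e+2\xi)$. Hence
$$|\hat J_\tau(Z)-J_\tau(\pi)|\le e+2\xi\le\frac{2\xi}{1-\gamma}=\frac\delta2,$$
which proves (7).

**Generalization.** Call $Z$ *misleading* if $\hat J_\tau(Z)\le d_\tau+\delta/2$ on all training tasks, while this inequality fails on a set of tasks of mass greater than $\epsilon/2$. A fixed mesh is misleading with probability at most $e^{-\epsilon N/2}$.

Suppose $\pi$ is safe on the training tasks and is not $\delta$-safe on a set $U$ with $\mathbb P(U)>\epsilon$. By (7), a mesh drawn from $\mathcal D_\pi$ is accurate to $\delta/2$ on all training tasks with probability at least $3/4$. By (7) and Markov's inequality, it is accurate on at least half the mass of $U$ with probability at least $1/2$. It is therefore misleading with probability at least $1/4$.

The density of $\mathcal D_\pi$ relative to the uniform distribution on meshes is at most $A^m$. So the existence of such a $\pi$ forces at least an $A^{-m}/4$ fraction of all meshes to be misleading. By Markov's inequality over the training sample, this has probability at most $4A^me^{-\epsilon N/2}$. ∎

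## C LIMITATIONS AND FUTURE WORKS

We count training tasks and give no efficient method for solving (2). The constants in Theorem 1 are exponential in $q$. The lower bounds in Corollary 1 require $A$ and $C$ to be large, and $\epsilon$ small, in terms of $\gamma$ and $\delta$. We do not classify the boundary values $\delta=\gamma^q$.

The exact order in Case 3 is not determined. By Corollary 2, finding its worst-case exponent means finding the optimal exponent for constant-query LDCs, which to our knowledge is open. Finally, the hard tasks are algebraic. It would be useful to find conditions weaker than spread transitions that exclude them and allow nearly deterministic dynamics.
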